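# A Distribution-Free Optimization and Generalization Analysis for Deep Max-Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for gradient training of max-pooling networks usually rely on a specific data model, such as orthogonal patterns detected by one pooling layer. Here we assume only that some convolutional network of bounded norm classifies the data with a margin. That network may have any number of channels, overlapping filters and repeated pooling. We prove that SGD on an overparameterized max-pooling network with grouped convolutions reaches zero training loss. At fixed depth and margin, its test error is $O(\log n\log s/m)$, where $n$ is the number of patches, $s\ge2$ bounds the local pooling windows and $m$ is the sample size. The error bound depends neither on the patch dimension nor on the width of either network. The required width grows as $n^{O(\log s)}$, which is polynomial for windows of constant size. We also prove matching lower bounds for a wide range of $s$: every learner needs $\Omega(\log n\log s)$ samples, and every statistical query learner has complexity $n^{\Omega(\log s)}$. Fully connected networks need $\Omega(n)$ samples even on the simplest of these tasks.

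## 1 Introduction

Convolutional neural networks (CNNs) generalize from few images even when they are large enough to memorize them. Brutzkus and Globerson (2021) explained this for a max-pooling network on a pattern detection task. In their model, an image consists of non-overlapping orthogonal patterns in $\mathbb R^d$, and one pattern identifies each class. They showed that layerwise gradient descent needs $O(d)$ samples, although the VC dimension of the architecture is exponential in $d$. They asked for extensions to general patterns and their combinations, to overlapping filters, and to several layers of pooling. They also left open a lower bound for fully connected networks (FCNs).

The three extensions are instances of one question:

*If some deep max-pooling CNN classifies the data with a good margin, can gradient descent learn the task from few images?*

There are two obstacles. Without a data model, we cannot track which patch a filter selects. In addition, sample complexity logarithmic in the image size is out of reach of margin-based kernel analyses, as we prove in Section 6.

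We give a positive answer for a network made of many narrow CNNs in parallel. The following results are stated at fixed depth, margin and kernel size.

1. **Expressive power of repeated pooling.** Two pooling layers of bounded norm shatter $\Omega(\log n\log s)$ images with constant margin (Theorem 4.1).
2. **Optimization and generalization for deep CNNs.** On every distribution separated by a CNN of bounded norm, SGD reaches zero loss after $O(\log n\log s)$ updates. Its expected test error is $O(\log n\log s/m)$. This holds for every width above $n^{O(\log s)}d\log m$ (Theorem 5.1). Further pooling layers add no further logarithmic factors.
3. **A matching computational bound.** Statistical query learners have complexity $n^{\Omega(\log s)}$ on this class. Moreover, no fixed kernel has margin better than $n^{-\Omega(\log s)}$ on all of it (Theorem 6.2).
4. **Generalization of FCNs.** On the distribution of Brutzkus and Globerson, FCNs need $\Omega(n)$ samples, whereas our CNN needs $O(\log n)$ (Proposition 6.1).

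The lower bounds in items 1 and 3 hold for $(\log_2 n)^2\le s\le\sqrt n$. To the best of our knowledge, even for constant $s$, no algorithm was previously known to learn this class in polynomial time from $O(\log n)$ images.

## 2 Related Work

Gradient training of CNNs on pattern detection has been analyzed under various data models (Yu et al., 2019; Brutzkus and Globerson, 2021; Xiang and Chakraborty, 2026). Separations from FCNs on specific tasks appear in Li et al. (2021), Malach and Shalev-Shwartz (2021) and Lahoti et al. (2024). Norm-based generalization bounds (Golowich et al., 2018; Ledent et al., 2021) are distribution-free, but they do not provide a training algorithm.

The closest algorithmic result is by Zhang et al. (2015). They combine random initialization with boosting to learn $\ell_1$-bounded fully connected networks of constant depth and margin. Their method is not gradient descent, and it does not cover weight sharing or pooling. A single global pooling layer corresponds to multiple-instance learning. For that problem, Sabato and Tishby (2012) proved sample bounds logarithmic in $n$, and Goel and Klivans (2019) gave efficient kernel algorithms. Ergen and Pilanci (2021) gave convex programs for shallow max-pooling networks, of size exponential in the patch dimension.

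Wei et al. (2019) and Chizat and Bach (2020) study margin maximization in two-layer networks of infinite width. Telgarsky (2022) proves it for networks $\sum_i a_i[b_i v_i\cdot x]_+$, with frozen directions $v_i$ and width exponential in the dimension. Our output layer has the same product form. That this form turns gradient descent into a version of Winnow (Littlestone, 1988) is also known (Amid and Warmuth, 2020). Daniely (2026) and Barzilai (2026) give recent guarantees beyond the kernel regime for other target classes.

We use three further known tools. These are Maurey's sampling argument, applied to deep networks by Barron and Klusowski (2018); Gaussian weight perturbation, as in Neyshabur et al. (2018); and generalization from a bound on the number of updates, as in Brutzkus et al. (2018). Our main new step shows that random narrow CNNs represent every CNN of bounded norm at an entropy cost of $O(\log n\log s)$. Our lower bounds show that this cost is the right one.

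## 3 Preliminaries

Norms are Euclidean or Frobenius unless marked otherwise, and $[z]_+=\max\{0,z\}$.

**Convolution and pooling.** An image $x$ consists of $n$ patches $x[j]\in\mathbb R^d$ with $\|x[j]\|\le1$. A layer receives at most $n$ patches $P[j]$. It has a weight matrix with rows $w_r$, and at most $n$ pooling windows $J_p$. It outputs one vector $A[p]$ per window:
$$A[p]_r=\max_{j\in J_p}\,[w_r\cdot P[j]]_+ .$$

There are $L$ layers, with weights $W^1,\dots,W^L$. The first layer receives the patches of the image. In later layers, each patch is a concatenation of $\kappa$ output vectors of the previous layer, divided by $\sqrt\kappa$. The last layer has a single global window. All other windows have size at most $s$, and we put $s=1$ when $L=1$.

Patches and windows may overlap arbitrarily. Their positions form the *layout*, which is known to the learner. Write $|A|=\max_p\|A[p]\|$.

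**Lemma 3.1.** *Apply a layer with weights $W$ to an input $A$, and with weights $W'$ to an input $A'$. The outputs $O,O'$ satisfy*
$$O[p]_r\le\|w_r\||A|,\qquad |O|\le\|W\||A|,\qquad |O-O'|\le\|W\||A-A'|+\|W-W'\||A'|.$$

*Proof.* Every patch has norm at most $|A|$, and
$$|w_r\cdot P[j]-w_r'\cdot P'[j]|\le\|w_r\||A-A'|+\|w_r-w_r'\||A'|.$$
ReLU and the maximum over $j$ preserve bounds that are uniform in $j$. Now take the Euclidean norm over $r$. ∎

**Data generating distribution.** A *teacher* is a network $f(x)=v\cdot A^L$, where $A^L$ is the output of the last layer, $\|v\|\le1$, and $\|W^\ell\|\le1$ for all $\ell$. It may have any number of channels in each layer.

A distribution $\mathcal D$ over images and labels $y\in\{\pm1\}$ is *$\gamma$-separable* if some teacher satisfies $yf(x)\ge\gamma$ almost surely. By homogeneity, $\gamma\in(0,1]$ is the usual margin divided by the product of the layer norms. This is our only assumption on $\mathcal D$.

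Biases can be represented by a constant coordinate. For orthonormal patterns $o_j$, the filter $\sum_{j\in I}o_j$ detects whether some pattern indexed by $I$ is present. By inclusion-exclusion, every Boolean combination of a fixed number of such patterns therefore has constant margin already with $L=1$.

**CNN architecture.** A *tower* is a network with the given layout, $c$ channels in each of the first $L-1$ layers, and one channel in the last. Let $\phi(W;x)$ be its output, where $W=(W^1,\dots,W^L)$, and let $\psi=\min\{1,\phi\}$. We train a sum of $k$ towers,
$$N(x)=\sum_{i=1}^k a_i\,b_i\,\psi(W_i;x).\tag{1}$$
Here $a_i$ is an output weight and $b_i$ is a channel gain. Parallel towers are the grouped convolutions of Xie et al. (2017), and the clipping is that of the ReLU6 activation, up to scale.

For $L=1$, a tower is a single filter. Then (1) is the architecture of Brutzkus and Globerson with gains and clipping added. It can express all their networks, so their exponential VC bound applies to it.

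**CNN training algorithm.** We use SGD on the hinge loss $[1-yN(x)]_+$, with the same step size for all parameters.

> **Algorithm 1.** Input: training set $S$ and parameters $\sigma,\eta,M$.
>
> 1. Set $a_i=0$ and $b_i=1/\sqrt k$. Draw all entries of all $W_i$ independently from $\mathcal N(0,\sigma^2)$.
> 2. Make $\lfloor M\rfloor+1$ passes over $S$ in its given order. Whenever $yN(x)<1$, make an *update*: add $\eta y\nabla N(x)$ to the parameters.
> 3. Return the final network.

Gradients are computed by backpropagation, with a fixed rule for ties.

**Remark 3.2.** All layers are trained, but the proof does not rely on the filters improving. Most towers barely move, and SGD succeeds by multiplicatively amplifying useful ones. This is the feature selection regime of Telgarsky (2022). Theorem 6.2 shows that it achieves what no fixed kernel margin can.

## 4 VC Dimension Bound

We first ask how many images any learner needs. One pooling layer contributes a factor $\log n$. We show that a second pooling layer multiplies this by $\log s$.

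**Theorem 4.1.** *Let $n$ be sufficiently large and $(\log_2n)^2\le s\le\sqrt n$. There is a layout with $L=2$, $\kappa=1$ and $d\le s$, and a set of $\Omega(\log n\log s)$ images, such that every labeling of the set is realized by a teacher with margin $1/60$.*

*Proof.* Put $q=\lfloor\frac12\log_2n\rfloor$, $h=\lfloor\frac12\log_2s\rfloor$ and $d=q2^h+1$. Then $d\le s$ and $s2^q\le n$. The first layer has $2^q$ disjoint windows of size $s$.

Patches come from an orthonormal basis consisting of $o_0$ and vectors $o_{b,z}$, where $b\in[q]$ and $z\in\mathbb F_2^h$. Every window contains $o_0$, and all unspecified positions are filled with $o_0$.

Fix $Z=(z_1,\dots,z_q)$. The *score* of a window is the fraction of indices $b$ for which it contains $o_{b,z_b}$. Define a teacher $f_Z$ as follows.

- The first layer has the $q$ filters $o_{b,z_b}/\sqrt{2q}$ and the filter $o_0/\sqrt2$.
- The second layer has two filters. One puts weight $1/\sqrt{2q}$ on each of the first $q$ channels. The other puts weight $1/\sqrt2$ on the last channel.
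- The output vector is $v=(1,-0.95)/\sqrt2$.

All three norms are at most one, and
$$f_Z(x)=\frac{(\text{largest score in }x)-0.95}{2\sqrt2}.\tag{2}$$
Thus $f_Z(x)\ge1/60$ if some score is $1$, and $f_Z(x)\le-1/60$ if all scores are at most $0.9$.

A Hamming ball of radius $q/10$ has at most $2^{0.47q}$ points. By the Gilbert–Varshamov bound, for large $q$ there is a linear code $E\subseteq\mathbb F_2^q$ of dimension $q'=\lceil q/2\rceil$ and minimum distance greater than $q/10$. Let $\mathrm{Enc}:\mathbb F_2^{q'}\to E$ be a bijection.

For $i\in[h]$ and $j\in[q']$, define an image $x_{ij}$. It has one window for each $\mu\in\mathbb F_2^{q'}$ with $\mu_j=1$. This window contains all $o_{b,z}$ for which the $i$th bit of $z$ equals $\mathrm{Enc}(\mu)_b$.

Take any labeling $Y\in\{0,1\}^{h\times q'}$, with rows $Y_i$. Let the $i$th bit of $z_b$ be $\mathrm{Enc}(Y_i)_b$. In $x_{ij}$, the score of window $\mu$ is the fraction of coordinates on which $\mathrm{Enc}(\mu)$ and $\mathrm{Enc}(Y_i)$ agree. It is $1$ if $\mu=Y_i$ and below $0.9$ otherwise. The window $\mu=Y_i$ is present exactly when $Y_{ij}=1$. By (2), $f_Z$ realizes $Y$ on all $hq'$ images. ∎

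If a class shatters $V\ge2$ points, then every learner has expected error $\Omega(\min\{1,V/m\})$ on some realizable distribution over these points (Ehrenfeucht et al., 1989). Hence, for $m\ge\log n\log s$, no learner can guarantee error of smaller order than $\log n\log s/m$. We next show that SGD attains this rate.

## 5 Generalization Analysis of Gradient Descent

Given $\gamma$ and the layout, set
$$c=1+\left\lfloor\frac{2^{10}(L-1)^2\log(2n)}{\gamma^2}\right\rfloor,\qquad \omega^2=4\log(2n)+4c\log(2s),$$
$$\sigma=\frac{\gamma}{16L\omega},\qquad \eta=\frac{\gamma}{24},\qquad H=\frac{L}{\sigma^2},\qquad M=\frac{384H}{\gamma^2}.$$
Then
$$H=O\big(L^5\gamma^{-4}\log(2n)\log(2s)\big),\qquad M=O\big(L^5\gamma^{-6}\log(2n)\log(2s)\big).$$
We will also use $H\ge700cL/\gamma^2$ and $c\sigma^2\le1$. Write $\mathrm{err}(N)=\mathbb P_{\mathcal D}(yN(x)\le0)$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $S$ consist of $m$ IID samples from a $\gamma$-separable distribution, let $\delta\in(0,1/2)$, and suppose that*
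$$k\ge d\,\kappa^L e^{CH}\log(2m/\delta).$$
*Then the output $N$ of Algorithm 1 satisfies:*

1. *With probability at least $1-\delta$, at most $M$ updates are made and $N$ has zero training loss.*
2. *$\mathbb E[\mathrm{err}(N)]\le\frac{M}{m+1}+\delta$.*
3. *With probability at least $1-2\delta$, $\ \mathrm{err}(N)\le\frac2m\big(M\log(m+1)+\log\frac1\delta\big)$.*

We make three comments before the proof. First, $M$ does not depend on $k$, on $d$, on $\kappa$ or on the width of the teacher. Overparameterization therefore has no statistical cost. Second, with $\delta=1/(3m)$, part 2 matches the lower bound of Section 4 up to a constant. Third, for fixed $L,\gamma,\kappa$ and the smallest permitted $k$, the running time is $n^{O(\log 2s)}\,\mathrm{poly}(d,m)$.

*Proof of Theorem 5.1.* The proof has three parts, and its technical lemmas are proved in the appendix. Part 1 writes the teacher approximately as an average of towers, and shows that these towers tolerate noise on the scale of the initialization. Part 2 deduces that the initial towers have a combination with good margin, small $\ell_1$ norm and no large coefficient. Part 3 shows that this combination survives training and forces exponential growth of the weights. That growth is faster than the hinge loss permits, so the updates must stop.

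**Part 1: From the teacher to towers.** Let $f$ be a teacher with margin $\gamma$.

**Lemma 5.2.** *There are a random sign $\zeta$ and a random tower $W$, with $\|W^\ell\|\le1$ for all $\ell$, such that for every image $x$,*
$$\big|\mathbb E[\zeta\,\phi(W;x)]-f(x)\big|\le\gamma/8.$$

**Lemma 5.3.** *Let $W$ be a tower with $\|W^\ell\|\le1$ for all $\ell$, and let $G$ have independent standard Gaussian entries. For every image $x$,*
$$\mathbb E\,\big|\psi(W+\sigma G;x)-\phi(W;x)\big|\le\gamma/8.$$

The proofs are in Appendices A and B. They explain the product $\log n\log s$. We need $c$ of order $\log n$ to preserve the responses at all positions. Each of these channels then picks up noise of squared size about $\sigma^2\log s$ in a pooling window.

**Part 2: Properties of the initialization.** Define
$$\Pi(W)=\prod_{\ell=1}^L(1+\|W^\ell\|),\qquad Q=\frac{16e^H}{\gamma},\qquad \Lambda=Q\sqrt{d(4\kappa c)^L}.$$
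Each of $L$, $1/\gamma$, $M$ and $(4c)^L$ is $e^{O(H)}$. For a large enough $C$, the assumption on $k$ therefore gives
$$k\ge\frac{128Q^2}{\gamma^2}\log\frac{m+2}{\delta},\qquad k\ge\frac{640\,Me^HQL^2\Lambda^2}{\gamma^2}.\tag{3}$$

**Lemma 5.4.** *Fix at most $m+1$ examples with $yf(x)\ge\gamma$. With probability at least $1-\delta$ over the initial towers $W_i^{(0)}$, there is $u\in\mathbb R^k$ such that:*

1. *$y\sum_iu_i\psi(W_i^{(0)};x)\ge\gamma/2$ for each of these examples.*
2. *$\|u\|_1\le2$ and $\|u\|_\infty\le Q/k$.*
3. *$\Pi(W_i^{(0)})\le\Lambda$ whenever $u_i\ne0$.*

The proof is in Appendix C. It uses the fact that $W+\sigma G$ has a density with second moment at most $e^H$ relative to the initialization.

**Part 3: Dynamics and generalization.** Apply Lemma 5.4 to $S$ and condition on its event. Suppose, for a contradiction, that at least $T=\lfloor M\rfloor+1$ updates occur.

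Number the updates from $t=0$. Let $(x_t,y_t)$ be the example used in update $t$, and write $\psi_{i,t}=\psi(W_i^{(t)};x_t)\in[0,1]$. Then
$$a_i^{(t+1)}=a_i^{(t)}+\eta y_t\psi_{i,t}b_i^{(t)},\qquad b_i^{(t+1)}=b_i^{(t)}+\eta y_t\psi_{i,t}a_i^{(t)}.\tag{4}$$

Put $R_t=\|a^{(t)}\|^2+\|b^{(t)}\|^2$, so $R_0=1$. Since $y_tN(x_t)<1$ at an update, squaring (4) gives $R_{t+1}\le(1+\eta^2)R_t+4\eta$. Thus $R_t+4/\eta$ grows by a factor of at most $1+\eta^2$ per update, and
$$R_t\le\frac5\eta\,e^{\eta^2t}.\tag{5}$$

The gradient of tower $i$ is proportional to $a_ib_i$. Hence (5) limits the number of towers that can move appreciably, and the limit does not depend on $k$. Since all coefficients of $u$ are small, losing these towers does little harm.

**Lemma 5.5.** *For all $t<T$, $\ y_t\sum_iu_i\psi_{i,t}\ge\gamma/4$.*

The proof is in Appendix D.

For $u_i\ne0$, let $\epsilon_i=\mathrm{sign}(u_i)$ and $p_i=|u_i|/\|u\|_1$. By (4),
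$$X_i:=k\big(b_i^{(T)}+\epsilon_ia_i^{(T)}\big)^2=\prod_{t<T}\big(1+\eta\epsilon_iy_t\psi_{i,t}\big)^2.$$
We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Together with Lemma 5.5 and $\|u\|_1\le2$, this yields
$$\sum_ip_i\log X_i\ge T\Big(\frac{\eta\gamma}{4}-2\eta^2\Big).$$

In the other direction, part 1 of Lemma 5.4 implies $\|u\|_1\ge\gamma/2$, so $p_i\le2Q/(\gamma k)$. By Jensen's inequality and (5),
$$\sum_ip_i\log X_i\le\log\sum_ip_iX_i\le\log\frac{4QR_T}{\gamma}\le\eta^2T+\log\frac{20Q}{\gamma\eta}.$$
Combining the two bounds and substituting $\eta=\gamma/24$ gives
$$\frac{T\gamma^2}{192}\le H+\log\frac{7680}{\gamma^3}\le2H.$$
Thus $T\le M$, a contradiction.

There are therefore at most $\lfloor M\rfloor$ updates, and some pass contains none. During that pass the training loss is zero, and the parameters never change again. This proves claim 1.

For claim 2, draw $m+1$ examples and run the algorithm on all of them. The preceding argument applies with probability at least $1-\delta$. On that event, all but at most $M$ examples never cause an update. Deleting one such example does not change the output, and the output classifies it correctly. Hence at most $M$ of the $m+1$ leave-one-out runs err on their omitted example. Each of these runs is distributed as a run on $m$ samples with an independent test point. Averaging proves claim 2.

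For claim 3, we may assume $m\ge2M$, since otherwise the bound exceeds one. Fix the initialization. There are at most $(m+1)^M$ sequences of at most $M$ sample indices. Updating on such a sequence produces a network that is independent of at least $m/2$ samples. The probability that one of these networks fits $S$ and has error above $\varepsilon$ is at most $(m+1)^Me^{-\varepsilon m/2}$. Set this equal to $\delta$ and use claim 1. ∎

## 6 Comparison with FCNs and Other Learners

We first return to the distribution of Brutzkus and Globerson. The label is uniform. The pattern $o_1$ or $o_2$, according to the label, is placed at a uniformly random position. The other positions hold random patterns from $o_3,\dots,o_l$, chosen independently of the label. All patterns are orthonormal.

The filters $o_1/\sqrt2,\ o_2/\sqrt2$ and the vector $v=(1,-1)/\sqrt2$ give margin $1/2$ with $L=1$. Theorem 5.1 therefore gives expected error $O(\log n/m)$.

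Call a learner *orthogonally equivariant* if applying one orthogonal map of $\mathbb R^{nd}$ to all training and test inputs leaves the law of its prediction unchanged. SGD on an FCN of any depth and width has this property when its first layer is initialized with IID centered Gaussians (Ng, 2004; Li et al., 2021). The next bound is a symmetry argument of the kind used in those works.

**Proposition 6.1.** *On this distribution, every orthogonally equivariant learner has expected error at least $\frac12(1-m/n)$.*

*Proof.* Let $j$ be the position of the discriminative pattern in the test image. With probability at least $1-m/n$, no training image has its discriminative pattern at $j$. Condition on such a pair $(S,j)$.

Let $U$ be the orthogonal map that swaps $o_1$ and $o_2$ in patch $j$ and fixes their orthogonal complement. Then $U$ fixes every training image, so the predictions on $x$ and $Ux$ have the same law. These two test images are equally likely and have opposite labels. The conditional error is therefore $1/2$. ∎

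We next show that the quantity $n^{O(\log s)}$ reflects a difficulty of the task. A *statistical query* (SQ) learner submits functions $g(x,y)\in[-1,1]$ and receives their expectations up to an additive tolerance $\tau$ (Kearns, 1998). The proof uses the orthogonality method of Blum et al. (1994), with a planted constraint in the spirit of Feldman et al. (2015).

**Theorem 6.2.** *For the parameters and layout of Theorem 4.1, there is a family of $1/60$-separable distributions with the following properties.*

1. *Suppose an SQ learner makes $T$ queries of tolerance $\tau\le1/4$. If it achieves error below $1/4$ with probability at least $2/3$ on every member, then $(T+1)/\tau^2\ge n^{\Omega(\log s)}$.*
2. *For every map $\Phi$ from images to the unit ball of a Hilbert space, some member satisfies $\mathbb E[y\langle w,\Phi(x)\rangle]\le n^{-\Omega(\log s)}$ for all $\|w\|\le1$.*

*Proof.* Use the notation of Theorem 4.1. The dual code $E^\perp$ has at most $2^{q/2}$ words, so the balls of radius $q/10$ around them do not cover $\mathbb F_2^q$. Choose $\xi_{-1}$ outside these balls, and put $\xi_{+1}=0$.

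To each $X=(X_1,\dots,X_q)\in(\mathbb F_2^h)^q$ we associate an image. It has one window for each $e\in E^\perp$, containing all $o_{b,z}$ with $z\cdot X_b=e_b$.

Let $Z$ have all $z_b\ne0$, and put $\pi_Z(X)=(z_b\cdot X_b)_{b\le q}$. Define $\mathcal D_Z$ by drawing $y$ uniformly, and then drawing $X$ uniformly subject to
$$\pi_Z(X)\in E^\perp+\xi_y .$$
The score of window $e$ is the fraction of coordinates on which $e$ and $\pi_Z(X)$ agree. If $y=1$, some score is $1$. If $y=-1$, all scores are below $0.9$. By (2), $\mathcal D_Z$ is $1/60$-separable.

Let $\mathcal D_0$ be the uniform distribution on pairs $(X,y)$. Under $\mathcal D_0$, the vector $\pi_Z(X)$ is uniform. Hence the density of $\mathcal D_Z$ relative to $\mathcal D_0$ is $1+F_Z$, where
$$F_Z(X,y)=\sum_{e\in E\setminus\{0\}}(-1)^{e\cdot\xi_y}\,(-1)^{\sum_be_b\,z_b\cdot X_b},\qquad \mathbb E_0F_Z^2\le2^q.$$

The characters of $X$ indexed by $(Z,e)$ and $(Z',e')$ coincide only if $e=e'$ and $z_b=z_b'$ throughout the support of $e$. This support has more than $q/10$ elements. Therefore $F_Z$ and $F_{Z'}$ are orthogonal whenever $Z$ and $Z'$ agree in at most $q/10$ blocks.

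Each $Z$ agrees in more than $q/10$ blocks with at most $2^q(2^h-1)^{9q/10}$ choices of $Z'$. A greedy selection gives a family of $K\ge2^{-q}(2^h-1)^{q/10}$ choices with pairwise orthogonal $F_Z$. Since $h\to\infty$ with $n$, we have $K/2^q=n^{\Omega(\log s)}$. Bessel's inequality gives, for every function $g$,
$$\sum_Z(\mathbb E_Zg-\mathbb E_0g)^2\le2^q\,\mathbb E_0g^2.\tag{6}$$

For claim 1, answer each query by its expectation under $\mathcal D_0$ whenever that answer is permitted. Fix the learner's randomness and consider the run with all these answers. Treat the error indicator of its output as one more query, whose $\mathcal D_0$-expectation is $1/2$.

By (6), at most $(T+1)2^q/\tau^2$ members differ from $\mathcal D_0$ by more than $\tau$ on some query. On every other member the run is valid and its error is at least $1/4$. Averaging over the family and the randomness gives $(T+1)2^q/\tau^2\ge2K/3$.

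For claim 2, apply (6) to each coordinate of $y\Phi(x)$, which has mean zero under $\mathcal D_0$. Summing gives $\sum_Z\|\mathbb E_Z[y\Phi(x)]\|^2\le2^q$. Some member therefore has $\|\mathbb E_Z[y\Phi(x)]\|\le\sqrt{2^q/K}$. ∎

Single-example SGD is not formally an SQ algorithm. Claim 1 says that no SQ algorithm improves on its running time beyond the constant in the exponent. Claim 2 applies to the normalized neural tangent kernel of every architecture. For $s=\sqrt n$, a margin bound for such a kernel requires $n^{\Omega(\log n)}$ samples, while Algorithm 1 needs $O(\log^2n)$.

## 7 Discussion

A margin assumption alone is enough for SGD to learn deep max-pooling networks. At fixed depth and margin, the task is governed by the quantity $\log n\log s$. Over the range of our lower bounds, it is the optimal sample complexity, and its exponential gives both our running time and the SQ barrier. Overlap, correlations between patterns and the number of channels do not affect it.

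The result has limitations. The exponent in the width is a large polynomial in $L/\gamma$, so the theorem does not describe networks of practical size. The proof also uses grouped convolutions, gains and clipping in the trained network. It remains open whether a densely connected CNN has the same guarantee, and on which distributions the movement of filters permits a much smaller width. The optimal dependence on $L$ and $\gamma$, and the effect of label noise, are open as well.

## A Proof of Lemma 5.2

We use a standard fact. If $X$ is a centered Gaussian or a Rademacher sum with variance at most $\beta^2$, then
$$\mathbb E\,e^{X^2/(4\beta^2)}\le\sqrt2.\tag{7}$$
By Jensen's inequality, any $n$ such variables, dependent or not, satisfy
$$\mathbb E\max_jX_j^2\le4\beta^2\log(2n).\tag{8}$$

**The last layer.** Let $w_r$ be the rows of $W^L$, and put $B=\sum_r|v_r|\|w_r\|\le1$. Choose $r$ with probability $|v_r|\|w_r\|/B$. Keep only the filter $Bw_r/\|w_r\|$, and set $\zeta=\mathrm{sign}(v_r)$. By positive homogeneity, $\zeta$ times the resulting output has expectation exactly $f(x)$.

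**The other layers.** We now reduce each layer $\ell<L$ to $c$ channels, one layer at a time. Condition on the current network, whose layers all have norm at most one.

Let $w_r$ be row $r$ of $W^\ell$. Let $V_r$ consist of the $\kappa$ columns of $W^{\ell+1}$ that read channel $r$. By Cauchy–Schwarz, $B:=\sum_r\|w_r\|\|V_r\|\le1$. If $B=0$, all responses of layer $\ell+1$ vanish, and we may use zero weights in both layers.

Otherwise, draw $r_1,\dots,r_c$ independently, with probabilities $\|w_r\|\|V_r\|/B$. Give the new channel $i$ the incoming row and outgoing columns
$$\frac{w_{r_i}}{\sqrt c\,\|w_{r_i}\|}\qquad\text{and}\qquad\frac{B\,V_{r_i}}{\sqrt c\,\|V_{r_i}\|}.$$
Both new matrices have norm at most one. No other layer changes its number of channels, and the sampling does not depend on the image.

Fix an image $x$. Let $P_r[j]\in\mathbb R^\kappa$ be the part of patch $j$ of layer $\ell+1$ that comes from the old channel $r$. By Lemma 3.1, $\|P_r[j]\|\le\|w_r\|$.

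Before ReLU and pooling, the old responses of layer $\ell+1$ are $U[j]=\sum_rV_rP_r[j]$. The new responses are $U'=\frac1c\sum_iY_i$, where
$$Y_i[j]=\frac{B\,V_{r_i}P_{r_i}[j]}{\|V_{r_i}\|\|w_{r_i}\|}.$$
Define a norm on response arrays by $\|Y\|_*^2=\sum_{r'}\max_jY[j]_{r'}^2$. The $Y_i$ are IID with mean $U$. Applying Cauchy–Schwarz to each row of $V_{r_i}$ gives $\|Y_i\|_*\le1$.

Symmetrize with Rademacher signs $\epsilon_i$, and apply (8) to each output channel conditionally on the $Y_i$. This gives
$$\mathbb E\|U'-U\|_*^2\le\frac4{c^2}\,\mathbb E\Big\|\sum_i\epsilon_iY_i\Big\|_*^2\le\frac{16\log(2n)}{c^2}\sum_i\mathbb E\|Y_i\|_*^2\le\frac{16\log(2n)}{c}.$$

The output of layer $\ell+1$ changes by at most $\|U'-U\|_*$ in the norm $|\cdot|$. By Lemma 3.1, later layers do not enlarge this change. Over the $L-1$ reductions, the expected absolute change of the final output is at most
$$4(L-1)\sqrt{\log(2n)/c}\le\gamma/8.\qquad∎$$

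## B Proof of Lemma 5.3

Let $e_\ell$ be the distance, in the norm $|\cdot|$, between the outputs of layer $\ell$ in the clean and noisy towers. Put $e_0=0$.

Let $P[j]$ be the patches entering layer $\ell$ of the noisy tower. They have norm at most $1+e_{\ell-1}$, and they are independent of the rows $g_r$ of $G^\ell$. At window $p$, channel $r$ differs between the two towers by at most
$$\|w_r\|e_{\ell-1}+\sigma\max_{j\in J_p}|g_r\cdot P[j]|.$$
Consequently,
$$e_\ell\le e_{\ell-1}+\sigma(1+e_{\ell-1})\max_p\sqrt{\Xi_p},\qquad \Xi_p=\sum_r\max_{j\in J_p}\frac{(g_r\cdot P[j])^2}{(1+e_{\ell-1})^2}.$$

Condition on the earlier layers. For $\ell<L$, independence of the $c$ rows and (7) give $\mathbb Ee^{\Xi_p/4}\le(\sqrt2s)^c$. There are at most $n$ windows, so Jensen's inequality gives
$$\mathbb E\max_p\Xi_p\le4\log n+4c\log(2s)\le\omega^2.$$
For $\ell=L$ there is one row and one window, and (8) gives the bound $4\log(2n)\le\omega^2$.

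It follows that $1+\mathbb Ee_\ell\le(1+\sigma\omega)(1+\mathbb Ee_{\ell-1})$. Hence $\mathbb Ee_L\le e^{\gamma/16}-1\le\gamma/8$. The clean output lies in $[0,1]$, so clipping the noisy output cannot increase the error. ∎

## C Proof of Lemma 5.4

Let $\Theta$ be a tower with independent $\mathcal N(0,\sigma^2)$ entries. With $(\zeta,W)$ from Lemma 5.2, define
$$g(\Theta)=\mathbb E_{\zeta,W}\left[\zeta\exp\left(\frac{\langle W,\Theta\rangle}{\sigma^2}-\frac{\|W\|^2}{2\sigma^2}\right)\right].$$
The exponential is the density of $W+\sigma G$ relative to the law of $\Theta$. Its mean is $1$ and its second moment is $e^{\|W\|^2/\sigma^2}\le e^H$. By Jensen's inequality, $\mathbb E|g|\le1$ and $\mathbb Eg^2\le e^H$.

By Lemmas 5.2 and 5.3, every given example satisfies
$$y\,\mathbb E[g(\Theta)\psi(\Theta;x)]=y\,\mathbb E[\zeta\,\psi(W+\sigma G;x)]\ge3\gamma/4.$$

Let $\hat g=g$ when $|g|\le Q$ and $\Pi(\Theta)\le\Lambda$, and let $\hat g=0$ otherwise. We bound the two truncation errors.

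Since $c\sigma^2\le1$, we have $\mathbb E\|\Theta^1\|^2\le d$ and $\mathbb E\|\Theta^\ell\|^2\le\kappa c$ for $\ell\ge2$. The layers are independent, so $\mathbb E\,\Pi(\Theta)^2\le d(4\kappa c)^L$. Markov's inequality then gives $\mathbb P(\Pi>\Lambda)\le Q^{-2}$. Therefore
$$\mathbb E|g-\hat g|\le\frac{\mathbb Eg^2}{Q}+\sqrt{\mathbb Eg^2\cdot\mathbb P(\Pi>\Lambda)}\le\frac{2e^H}{Q}=\frac\gamma8.$$
Thus $y\,\mathbb E[\hat g\psi]\ge5\gamma/8$ on every given example, and $\mathbb E|\hat g|\le1$.

Set $u_i=\hat g(W_i^{(0)})/k$. Part 3 and the bound on $\|u\|_\infty$ hold by construction. Each margin in part 1, as well as $\|u\|_1$, is an average of $k$ IID variables in $[-Q,Q]$. By Hoeffding's inequality, a deviation of $\gamma/8$ in a given direction has probability at most $\exp(-k\gamma^2/(128Q^2))$. There are at most $m+2$ such events, so (3) and a union bound complete the proof. ∎

## D Proof of Lemma 5.5

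**Sensitivity of one tower.** Suppose that $\Pi(W)\le\Lambda$ and $\|W'-W\|\le1$. Changing one layer at a time and applying Lemma 3.1 gives
$$|\psi(W';x)-\psi(W;x)|\le L\Lambda\|W'-W\|.\tag{9}$$

The backpropagation gradient at $W'$ also has norm at most $L\Lambda$. To see this, freeze all ReLU gates and pooling choices. A frozen layer is linear and still satisfies $|O|\le\|W\||A|$. The inner product of the layer-$\ell$ gradient of $\phi$ with a matrix $\Delta$ equals the output of the frozen tower with $\Delta$ in layer $\ell$. It is therefore at most $\Lambda\|\Delta\|$. Summing over the layers gives the claim, since clipping multiplies the gradient by $0$ or $1$.

**Few towers move.** Put $\rho=\gamma/(16L^2\Lambda^2)$. Call tower $i$ *heavy* if
$$\eta\sum_{t<T}\big|a_i^{(t)}b_i^{(t)}\big|>\rho.$$
For $t<T$ we have $\eta^2t\le\eta^2M\le H$. By (5) and $T\le2M$,
$$\sum_i\eta\sum_{t<T}\big|a_i^{(t)}b_i^{(t)}\big|\le\frac\eta2\sum_{t<T}R_t\le5Me^H.$$
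There are therefore at most $5Me^H/\rho$ heavy towers. By Lemma 5.4 and (3),
$$\sum_{i\text{ heavy}}|u_i|\le\frac{5Me^HQ}{\rho k}\le\frac\gamma8.$$

**The margin survives.** Consider a tower with $u_i\ne0$ that is not heavy. It starts with $\Pi\le\Lambda$. By the gradient bound and induction on $t$, it stays within distance $L\Lambda\rho\le1$ of its initial weights for all $t\le T$. By (9), its output on any image changes by at most $L^2\Lambda^2\rho=\gamma/16$.

The output of a heavy tower changes by at most $1$. Hence, for every $t<T$,
$$y_t\sum_iu_i\psi_{i,t}\ge\frac\gamma2-\|u\|_1\frac{\gamma}{16}-\frac\gamma8\ge\frac\gamma4.\qquad∎$$
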